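\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\loss}{\mathrm{Loss}}
\newcommand{\diff}{\,\mathrm{d}}

\title{\textbf{Sharp Tradeoffs in Online Linear Optimization:\\ A Short Proof Without Stein Factors}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang and Ramdas \cite{ZR} gave an efficient algorithm for one-dimensional online linear optimization that attains any convex Lipschitz performance tradeoff up to an explicit additive error, against arbitrary adversaries. Their analysis rests on regularity estimates for the Stein equation, known as Stein factors. We give a self-contained proof of their main theorem, for the same algorithm, that does without these estimates. It differentiates the heat potential along a parabola, applies the mean value theorem, and bounds the integrand in two one-line cases. The resulting error is smaller than the original one and has no cubic term. As a separate application, we show that for bounded gradients the error of the algorithm is $O(1)$, improving on $O(\log T)$.
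\end{abstract}

\section{Introduction}

This paper concerns \emph{online linear optimization} (OLO) on an interval, with a known horizon $T$. In round $t=1,\ldots,T$,
\begin{itemize}
\item the learner, having seen $g_1,\ldots,g_{t-1}$, commits to some $x_t\in[-1,1]$;
\item the adversary responds with a gradient $g_t\in\R$, and the learner pays $g_tx_t$.
\end{itemize}
Write $\loss_T=\sum_{t=1}^Tg_tx_t$ and $s_t=g_1+\cdots+g_t$, with $s_0=0$. No learner profits from every sequence, but one can hope to profit from those with a large bias $|s_T|$. A tradeoff of this kind is described by a convex $1$-Lipschitz function $h$, and the goal is to guarantee
\[
\loss_T\leq -h(s_T)+B
\]
with $B$ as small as possible. For instance, when $h(s)=|s|$ this says that the regret against the best fixed decision is at most $B$.

\subsection{Motivation}

For $g_t\in\{-1,1\}$, Cover \cite{Cover} showed that the best $B$ is the mean of $h(s_T)$ under independent fair signs, and attained it by dynamic programming. The main theorem of Zhang and Ramdas is a Gaussian counterpart, which is efficient and allows arbitrary real gradients. Their algorithm, recalled in Section~\ref{sec:algorithm}, has parameters $\rho_0\geq\cdots\geq\rho_T\geq0$ and $c_t=\rho_{t-1}^2-\rho_t^2$. Below, $Z$ is standard normal and $(y)_+=\max\{y,0\}$.

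\begin{theorem}[{Zhang and Ramdas \cite[Section~3]{ZR}}]\label{thm:ZR}
For every convex $1$-Lipschitz $h:\R\to\R$ and every adversary, Algorithm~\ref{alg} satisfies
\[
\loss_T\leq-\E[h(s_T+\rho_TZ)]+\E[h(\rho_0Z)]
+\sum_{t=1}^T\left(\sqrt{\frac2\pi}\,\frac{(g_t^2-c_t)_+}{\rho_{t-1}}+\frac{2c_t|g_t|+|g_t|^3}{\rho_{t-1}^2}\right).
\]
\end{theorem}

The only earlier proof we know is the original one, which adapts R\"ollin's proof of a martingale central limit theorem (CLT) \cite{Rollin18}. It expresses each round through the solution $f$ of a Stein equation with variance $\sigma^2$, applies Stein's lemma, and Taylor expands both $f$ and $f'$. It then imports four facts:
\[
\|f\|_\infty\leq1,\qquad \|f'\|_\infty\leq\sqrt{2/\pi}\,\sigma^{-1},\qquad \|f''\|_\infty\leq2\sigma^{-2},\qquad f'\leq0.
\]
The first three are the \emph{Stein factors}, and the last comes from the Ornstein--Uhlenbeck representation of $f$. The bound on $f''$ is the delicate one. Differentiating that representation twice and estimating the integrand uniformly leads to the divergent integral $\int_0^1\lambda^2(1-\lambda^2)^{-1}\diff\lambda$, so this bound needs an argument of its own. We show that Theorem~\ref{thm:ZR} does not depend on it.

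\subsection{Summary of Results}

\paragraph{Quantitative} Theorem~\ref{thm:main} has the same algorithm and hypotheses as Theorem~\ref{thm:ZR}, and replaces the numerator $2c_t|g_t|+|g_t|^3$ by the smaller quantity $\frac2{\sqrt\pi}c_t|g_t|$. Separately, Theorem~\ref{thm:constant} treats $|g_t|\leq1$, where the upper and lower bounds of \cite{ZR} differ by $O(\log T)$, and reduces that gap to an absolute constant.

\paragraph{Methodological} A single application of the chain rule both identifies the output of the algorithm and gives an exact formula for its error in one round. To estimate this formula, we use only that $z\mapsto e^{-z^2/2}$ is $1$-Lipschitz with values in $[0,1]$. The divergence above can arise only in a round that spends most of the remaining variance. In such a round convexity lets us discard a term, and no further smoothness is required.

\subsection{Organization}

Sections~\ref{sec:algorithm} and~\ref{sec:analysis} contain the entire proof of the main theorem. Section~\ref{sec:constant} gives the refinement for bounded gradients, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{sec:related} records where the ingredients come from.

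\paragraph{Notation} The symbol $\E$ averages over $Z$ only. Primes denote derivatives in the space variable. For convex $h$, we take $h'$ to be the right derivative.

\section{Algorithm}\label{sec:algorithm}

\paragraph{Stein equation} Fix a convex $1$-Lipschitz $h$. For $s\in\R$ and $\sigma>0$, let $f_{s,\sigma}$ be the bounded solution of
\begin{equation}\label{eq:stein}
\sigma^2f'(s+y)-yf(s+y)=h(s+y)-\E[h(s+\sigma Z)],\qquad y\in\R.
\end{equation}
There is at most one, since two solutions differ by a multiple of $e^{y^2/(2\sigma^2)}$. The proof of Lemma~\ref{lem:output} exhibits it.

\begin{algo}[Zhang and Ramdas \cite{ZR}]\label{alg}
Start from any $\rho_0>0$. In round $t$, choose $\rho_t\in[0,\rho_{t-1}]$, possibly depending on the past, with $\rho_t>0$ unless $t=T$. Put $c_t=\rho_{t-1}^2-\rho_t^2$ and play
\[
x_t=\E\big[f_{s_{t-1},\rho_{t-1}}(s_{t-1}+\rho_tZ)\big].
\]
\end{algo}

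\paragraph{Heat potential} Let $H_v(s)=\E[h(s+\sqrt vZ)]$, which is continuous in $(v,s)\in[0,\infty)\times\R$. For $v>0$ it is the convolution of $h$ with a Gaussian density, so it is smooth, $|H_v'|\leq1$, and $\partial_vH_v=\frac12H_v''$. Differentiating the convolution twice gives
\[
H_v''=\sqrt{\frac{2}{\pi v}}\,K_v,\qquad\text{where}\quad K_v(s)=\frac12\int_\R e^{-(s-y)^2/(2v)}\diff h'(y).
\]
Since $h'$ is nondecreasing with values in $[-1,1]$, the measure $\frac12\diff h'$ is nonnegative with mass at most $1$. Thus $K_v$ inherits from $e^{-z^2/2}$ the bounds
\begin{equation}\label{eq:K}
0\leq K_v\leq1,\qquad |K_v(s)-K_v(r)|\leq|s-r|/\sqrt v.
\end{equation}

\paragraph{Interpolation} Given $s,g\in\R$, $\sigma>0$ and $c\in[0,\sigma^2]$, follow the parabola with position $s+\lambda g$ and variance $v=\sigma^2-\lambda^2c$, for $\lambda\in[0,1]$. As $v\geq(1-\lambda^2)\sigma^2$, we have $v>0$ for $\lambda<1$, and
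\begin{equation}\label{eq:weight}
\int_0^1\frac{\lambda}{\sqrt v}\diff\lambda\leq\frac1\sigma\int_0^1\frac{\lambda}{\sqrt{1-\lambda^2}}\diff\lambda=\frac1\sigma.
\end{equation}
The chain rule and the heat equation give
\begin{equation}\label{eq:chain}
H_{\sigma^2-c}(s+g)-H_{\sigma^2}(s)=\int_0^1\Big(gH_v'(s+\lambda g)-\lambda cH_v''(s+\lambda g)\Big)\diff\lambda.
\end{equation}
This includes the case $c=\sigma^2$, because $H$ is continuous at $v=0$ and $|\lambda H_v''|\leq\lambda/\sqrt v$ is integrable.

Eq.~\eqref{eq:chain} quickly yields the explicit form of the output, which is obtained in \cite[Appendix~G.1]{ZR} by solving a differential equation in $c_t$.

\begin{lemma}[Explicit output]\label{lem:output}
Algorithm~\ref{alg} plays
\begin{equation}\label{eq:output}
x_t=-\int_0^1H'_{\rho_{t-1}^2-\lambda^2c_t}(s_{t-1})\diff\lambda\ \in[-1,1].
\end{equation}
\end{lemma}

\begin{proof}
Let $s=s_{t-1}$ and $\sigma=\rho_{t-1}$, and define the bounded function $f(s+y)=-\int_0^1H'_{(1-\lambda^2)\sigma^2}(s+\lambda y)\diff\lambda$. By Eq.~\eqref{eq:weight} it can be differentiated under the integral sign. Eq.~\eqref{eq:chain} with $c=\sigma^2$ and $g=y$ is then exactly Eq.~\eqref{eq:stein}, so $f=f_{s,\sigma}$. Now put $y=\rho_tZ$ and average. Variances of independent normals add, and $(1-\lambda^2)\sigma^2+\lambda^2\rho_t^2=\sigma^2-\lambda^2c_t$.
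\end{proof}

The Stein equation plays no further role. A reader who takes Eq.~\eqref{eq:output} as the definition of the algorithm can omit both it and the lemma.

\section{Analysis}\label{sec:analysis}

\begin{theorem}[Main result]\label{thm:main}
For every convex $1$-Lipschitz $h:\R\to\R$ and every adversary, Algorithm~\ref{alg} satisfies
\[
\loss_T\leq-\E[h(s_T+\rho_TZ)]+\E[h(\rho_0Z)]
+\sum_{t=1}^T\left(\sqrt{\frac2\pi}\,\frac{(g_t^2-c_t)_+}{\rho_{t-1}}+\frac{2}{\sqrt\pi}\,\frac{c_t|g_t|}{\rho_{t-1}^2}\right).
\]
\end{theorem}

Since $2/\sqrt\pi<2$, this implies Theorem~\ref{thm:ZR} term by term. The proof is pathwise, so it covers unbounded gradients and adaptively chosen $\rho_t$.

\begin{proof}
Let $\Delta_t=g_tx_t+H_{\rho_t^2}(s_t)-H_{\rho_{t-1}^2}(s_{t-1})$. These quantities add up to $\loss_T+\E[h(s_T+\rho_TZ)]-\E[h(\rho_0Z)]$, so it suffices to bound $\Delta_t$ by the $t$-th summand in the theorem. Abbreviate $(s,g,\sigma,c)=(s_{t-1},g_t,\rho_{t-1},c_t)$, and let $v=\sigma^2-\lambda^2c$ as before.

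\medskip\noindent\textbf{Step 1}\quad By Eq.~\eqref{eq:chain}, Eq.~\eqref{eq:output} and the mean value theorem,
\[
\Delta_t=\int_0^1\Big(g\big[H_v'(s+\lambda g)-H_v'(s)\big]-\lambda cH_v''(s+\lambda g)\Big)\diff\lambda
=\sqrt{\frac2\pi}\int_0^1\frac{\lambda}{\sqrt v}\,(g^2a-cb)\diff\lambda.
\]
Here, for each $\lambda\in(0,1)$, $b=K_v(s+\lambda g)$ and $a$ is the value of $K_v$ at a point between $s$ and $s+\lambda g$. By Eq.~\eqref{eq:K}, $a,b\in[0,1]$ and $|a-b|\leq|g|/\sqrt v$.

\medskip\noindent\textbf{Step 2}\quad We claim that
\begin{equation}\label{eq:pointwise}
g^2a-cb\leq(g^2-c)_++\sqrt2\,c|g|/\sigma.
\end{equation}
\begin{itemize}
\item If $c\leq\sigma^2/2$, write $g^2a-cb=(g^2-c)a+c(a-b)$ and use $v\geq\sigma^2/2$.
\item If $c>\sigma^2/2$, use $g^2a-cb\leq g^2=(g^2-c)_++\min\{g^2,c\}$ and $\min\{g^2,c\}\leq\sqrt c\,|g|\leq\sqrt2\,c|g|/\sigma$.
\end{itemize}
The right side of Eq.~\eqref{eq:pointwise} is nonnegative and does not depend on $\lambda$. Hence Eq.~\eqref{eq:weight} gives
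\[
\Delta_t\leq\sqrt{\frac2\pi}\,\frac{(g^2-c)_+}{\sigma}+\frac2{\sqrt\pi}\,\frac{c|g|}{\sigma^2}.\qedhere
\]
\end{proof}

\section{Application: Constant Error for Bounded Gradients}\label{sec:constant}

When $|g_t|\leq1$ and $\rho_t=\sqrt{T-t}$, the error in Theorem~\ref{thm:main} is at most $\frac2{\sqrt\pi}(1+\ln T)$. This section is not needed for the main theorem. It uses Eq.~\eqref{eq:output} to remove the logarithm, and recovers the lower bound of \cite{ZR} along the way. The algorithm is unchanged; we only shift the variance of the potential by $\frac13$.

\begin{theorem}[Matching bounds]\label{thm:constant}
There is an absolute constant $C$ such that, for every $T$ and every $1$-Lipschitz $h$:
\begin{enumerate}
\item If $h$ is convex and all $|g_t|\leq1$, then Algorithm~\ref{alg} with $\rho_t=\sqrt{T-t}$ has $\loss_T\leq-h(s_T)+\E[h(\sqrt TZ)]+C$.
\item Every algorithm has $\loss_T\geq-h(s_T)+\E[h(\sqrt TZ)]-C$ on some sequence in $\{-1,1\}^T$.
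\end{enumerate}
\end{theorem}

\begin{proof}
All implied constants are absolute. The potential $H$, the heat equation and the rule \eqref{eq:output} make sense for any $1$-Lipschitz $h$. Play this rule with $\rho_t=\sqrt{T-t}$.

\medskip\noindent\textbf{Step 1}\quad In round $t$, put $n=T-t$, $w=n+\frac13$, $s=s_{t-1}$, and
\[
D_t(g)=gx_t+H_w(s+g)-H_{w+1}(s).
\]
Since $h$ is $1$-Lipschitz, $|H_{v+\delta}-H_v|\leq\sqrt\delta$ for $v,\delta\geq0$. Therefore $|D_T(\pm1)|\leq3$, and telescoping gives
\begin{equation}\label{eq:shifted}
\loss_T+h(s_T)-\E[h(\sqrt TZ)]=\sum_{t=1}^TD_t(g_t)+O(1).
\end{equation}

\medskip\noindent\textbf{Step 2}\quad Placing one derivative on $h$ and the others on the Gaussian density shows that $\|H_v^{(k)}\|_\infty=O(v^{-(k-1)/2})$ for $k=4,5$. For $n\geq1$ and $g=\pm1$, Taylor's theorem and the heat equation now give
\begin{align*}
H_w(s+g)&=H_w(s)+gH_w'(s)+\tfrac12H_w''(s)+\tfrac g6H_w'''(s)+O(n^{-3/2}),\\
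H_{w+1}(s)&=H_w(s)+\tfrac12H_w''(s)+O(n^{-3/2}),\\
x_t=-\int_0^1H'_{w+2/3-\lambda^2}(s)\diff\lambda&=-H_w'(s)-\tfrac16H_w'''(s)+O(n^{-2}).
\end{align*}
Here we used that every variance involved is at least $n$, and that $\frac12\int_0^1(\frac23-\lambda^2)\diff\lambda=\frac16$. All the main terms cancel in $D_t(g)$. Thus $D_t(\pm1)=O(n^{-3/2})$ uniformly in $s$, which is summable over $n\geq1$.

\medskip\noindent\textbf{Step 3}\quad If $h$ is convex, so is $D_t$. Then $D_t(g_t)\leq\max\{D_t(-1),D_t(1)\}$, and Eq.~\eqref{eq:shifted} proves the first claim. For any $1$-Lipschitz $h$, the right side of Eq.~\eqref{eq:shifted} is $O(1)$ in absolute value on every sign sequence. Under independent fair signs all algorithms have mean loss zero. So any algorithm loses at least as much as the rule \eqref{eq:output} on some sign sequence, which proves the second claim.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

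The loss bound of Zhang and Ramdas follows, with a smaller error, from the heat equation and the mean value theorem. Their comparisons with gradient descent and multiplicative weights, and their two-point tradeoffs, use that bound only through its statement, so Theorem~\ref{thm:main} can be substituted there. Their noisy-feedback bound is a separate theorem, with a conditional second moment inside the positive part. We do not claim that its cubic term can be removed.

\appendix
\section{Related Works}\label{sec:related}

\paragraph{Stein's method and interpolation} The algorithm, its explicit form \eqref{eq:output} and the shape of the loss bound are due to Zhang and Ramdas \cite{ZR}. We also keep their Lindeberg-type telescoping sum, which follows \cite{Rollin18}, and their use of convexity to obtain the positive part. The integral formula for $f$ in Lemma~\ref{lem:output} is the classical Ornstein--Uhlenbeck representation \cite{Barbour,Gotze}. Eq.~\eqref{eq:chain} is an instance of Gaussian interpolation, which goes back to Slepian and Stein; see \cite{Rollin13} for its relation to the Stein equation. The integral in Eq.~\eqref{eq:weight} also underlies the constant $\sqrt{2/\pi}$ in the bound on $f'$. The bound on $f''$, which we avoid, is from \cite{Stein}; see \cite{Gaunt} for an account of such estimates. Our contribution is to run the interpolation across a single round of the game and to estimate its integrand by Eq.~\eqref{eq:pointwise}.

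\paragraph{Smoothing in martingale CLTs} It is known that Gaussian smoothing can take the place of the Stein equation in Wasserstein bounds for martingales; see \cite{DMR} and the discussion in \cite[Section~3]{Guo}. Those results compare distributions, whereas Theorem~\ref{thm:ZR} is a pathwise inequality with explicit constants for a prescribed strategy.

\paragraph{Heat potentials in online learning} Kobzar, Kohn and Wang \cite{KKW} analyze heat potentials for the uniform regret by Taylor expansion. Their upper bound has logarithmic error, and a fourth-order expansion gives a lower bound whose error is independent of $T$. Greenstreet, Harvey and Sanches Portella \cite{GHP} attain constant error for two experts, which corresponds to $h(s)=|s|$. They use a finite-difference algorithm, and pass from binary to general costs by a convexity argument. Section~\ref{sec:constant} applies both devices to Algorithm~\ref{alg} with general $h$, together with Cover's averaging argument \cite{Cover} for the lower bound.

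\end{document}
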